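# OPTIMAL RATES FOR THE EXPONENT MEASURE IN $C[0,1]$, UNIFORMLY OVER FAILURE BOUNDARIES

Claude

*Autonomous unpublished manuscript*

Consider a continuous process on $[0,1]^d$ in the domain of attraction of a max-stable process. We estimate the exponent measure of the event that the process reaches a given boundary somewhere, uniformly over all boundaries. Suppose the logarithm of the standardized process has Hölder smoothness $\alpha\le2$, with a moment condition. Then a rank-based estimator with effective sample size $k$ has stochastic error of order $k^{-\min(1/2,\alpha/d)}$, with an extra factor $\log k$ if $\alpha=d/2$. No estimator does better, except possibly for the logarithm when $d\ge2$. If $\alpha>d/2$, maxima are attained at unique points and the bias is negligible, the error has a Gaussian limit. For fractional Brown–Resnick processes on $[0,1]$ this limit theorem holds exactly when the Hurst index exceeds $1/2$, and the estimators of de Haan and Lin are slower by a power of $k$ for every Hurst index in $(0,1)$. Under the usual conditions on the marginal fit, failure probabilities beyond the range of the data are estimated simultaneously for all boundaries.

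*AMS subject classifications.* Primary 62G32; secondary 60G70, 60F17, 62C20.
*Key words and phrases.* Extreme values, max-stable process, failure probability, minimax rate.

## 1. Introduction.

For random vectors, extremal dependence can be estimated at the rate $k^{-1/2}$, where $k$ is the effective number of extreme observations, and under a differentiability condition the error is asymptotically normal [Huang (1992), Einmahl, Krajina and Segers (2012)]. For continuous processes, de Haan and Lin (2003) gave consistent estimators of the marginal parameters and of the exponent measure. Their purpose was to estimate the probability that a dike is overtopped somewhere along its length. Einmahl and Lin (2006) found the limit distribution for the marginal parameters. Here we treat the exponent measure, on the whole class of failure sets for which it was introduced.

Let $T=[0,1]^d$, the classical case being $d=1$, and let $\|\cdot\|$ be the supremum norm. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. in $C(T)$ with continuous marginal distribution functions $F_t$, and put $\zeta(t)=1/\{1-F_t(\xi(t))\}$. Our standing assumption is the dependence part of the domain of attraction condition [de Haan and Lin (2001)]: $\zeta\in C(T)$ and, as $u\to\infty$,

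$$\nu_u:=uP\{\zeta/u\in\cdot\}\to\nu\quad\text{weakly on }S_c:=\{g\in C(T):g\ge0,\ \|g\|\ge c\}\tag{1.1}$$

for each $c>0$. The exponent measure $\nu$ is the image of $r^{-2}dr\times\rho(dw)$ under $(r,w)\mapsto rw$. Here $\rho$ is a finite measure on the unit sphere with $\int w(t)\rho(dw)=1$ for all $t$ [Giné, Hahn and Vatan (1990)]. For bounded upper semicontinuous $x\ge0$ write

$$\ell(x):=\nu\{g:\|xg\|\ge1\}=\int\|xw\|\,\rho(dw),\qquad\theta:=\ell(1).\tag{1.2}$$

Thus $\|x\|\le\ell(x)\le\theta\|x\|$. The standardized max-stable limit process has distribution function $h\mapsto\exp\{-\ell(1/h)\}$, and $\ell(I_Q)$ is the extremal coefficient of a closed set $Q$. For a high boundary $f\in C(T)$,

$$p(f):=P\{\xi(t)\ge f(t)\text{ for some }t\}\approx\ell(x_f),\qquad x_f(t):=1-F_t(f(t)).\tag{1.3}$$

We measure the error in $\ell$ by

$$\|z\|_{\mathcal X}:=\sup_{x\in\mathcal X}|z(x)|,\qquad\mathcal X:=\{x:T\to[0,1]\text{ upper semicontinuous}\}.$$

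This is the analogue of the Kolmogorov distance. It controls all extremal coefficients at once, and it covers a boundary that is chosen after looking at the data.

The results, stated in Section 2, differ from the finite-dimensional ones in two respects. First, the attainable rate depends on the paths. Under the smoothness condition $(S_\alpha)$ below, the minimax rate is $k^{-1/2}$ for $\alpha>d/2$ and $k^{-\alpha/d}$ for $\alpha<d/2$. On $[0,1]$ it is $k^{-1/2}\log k$ at $\alpha=1/2$. Second, using the homogeneity of $\nu$ changes the rate. For fractional Brown–Resnick processes, every estimator that counts observations in the failure set loses a power of $k$.

The reason for the exponent $\alpha/d$ is as follows. The sample contains about $k$ extreme storms, whose peaks are about $k^{-1/d}$ apart. The data cannot detect a change of the boundary between these peaks, but a new storm may rise there by $k^{-\alpha/d}$. In the other direction, any boundary may be replaced by the upper envelope of the storms that pass under it. This envelope inherits the smoothness of the storms, so there are far fewer essentially different boundaries than elements of $\mathcal X$.

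The closest earlier result is that of Einmahl and Segers (2021). Their central limit theorem for tail copulas of functional data is uniform in the positions of a fixed number of sites. Bücher, Choi, Effertz and Volgushev (2026) treat growing collections of low-dimensional margins, and the uniform bound of Goix, Sabourin and Clémençon (2015) grows with the number of sites. De Haan and Ferreira [(2006), Chapter 10] prove consistency for a failure set of one fixed shape in $C[0,1]$. Limit laws for bivariate failure probabilities are due to de Haan and Sinha (1999) and Drees and de Haan (2015). Outside extreme value theory, Kuelbs and Zinn (2015) study the empirical frequency of $\{\xi\le f\}$ over restricted families of boundaries.

Several of our tools are borrowed. Averaging over the angular parts of the observations is classical in two dimensions [Capéraà and Fougères (2000), Einmahl, de Haan and Piterbarg (2001)]. The envelope is the double $c$-transform of optimal transport, and we bound its entropy as in Hundrieser, Staudt and Munk (2024). The argument with the observed peaks resembles the quantization bound of Dudley (1969). Lemma 3.7 adapts an argument of Molchan (1999).

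Three limitations should be mentioned. Condition $(S_\alpha)$ excludes spectral functions with zeros, such as those of extremal-$t$ processes. For $d\ge2$ we do not show that the logarithm at $\alpha=d/2$ is needed. For the Brown–Resnick process built from Brownian motion we show that our estimator has no weak limit at the rate $k^{-1/2}$, but we determine its error only as $k^{-1/2+o(1)}$.

## 2. Results.

Let $R_i(t)=1+\#\{j\le n:\xi_j(t)>\xi_i(t)\}$ and $\hat g_i=k/R_i$. For bounded nonnegative functions $x$ and $g$ put

$$\varphi_x(g)=\omega(\|g\|)\,\|xg\|,\qquad\omega(r)=2(r^{-1}-r^{-2})I\{r>1\}.$$

We write $\mu\varphi$ for $\int\varphi\,d\mu$. Since $\int\omega(r)r^{-1}dr=1$, we have $\nu\varphi_x=\ell(x)$. Our estimator is

$$\hat\ell_n(x)=\frac1k\sum_{i=1}^n\varphi_x(\hat g_i).\tag{2.1}$$

Like $\ell$, it is monotone, convex and homogeneous in $x$. It does not use the smoothness of the paths. Its bias is governed by

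$$A(u):=\sup_{x\in\mathcal X}|\nu_u\varphi_x-\ell(x)|.$$

The $\varphi_x$, $x\in\mathcal X$, are uniformly bounded, uniformly Lipschitz and vanish off $S_1$. So (1.1) implies $A(u)\to0$, and there are always sequences $k\to\infty$ with $k/n\to0$ and $\sqrt kA(n/k)\to0$.

For $0<\alpha\le1$ let $|f|_\alpha$ be the Hölder constant of order $\alpha$ of a function $f$ on $T$. For $1<\alpha\le2$ let it be $\sup|\nabla f|$ plus the Hölder constant of order $\alpha-1$ of $\nabla f$. Let $\mathcal H(\alpha,L)$ consist of the real-valued functions that are pointwise suprema of families of functions with $|f|_\alpha\le L$. For $\alpha\le1$ this is the ordinary Hölder class. For $\alpha>1$ it allows the kinks of max-stable paths. We use two conditions.

$(S_\alpha)$ There are a random variable $L\ge1$ and a constant $M$ such that $\log\zeta\in\mathcal H(\alpha,L)$ a.s. and

$$uE\big[L^3I\{\|\zeta\|\ge u\}\big]\le M\qquad\text{for all }u\ge1.$$

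$(U)$ For each $x\in\mathcal X$ and $\nu$-almost every $g$ with $\|xg\|>0$, the function $xg$ attains its maximum at a single point $\tau_x(g)$.

Condition $(U)$ takes the place of the usual differentiability of $\ell$. Put

$$r_k=\begin{cases}k^{-1/2},&\alpha>d/2,\\ k^{-1/2}\log k,&\alpha=d/2,\\ k^{-\alpha/d},&\alpha<d/2.\end{cases}$$

Let $Z$ be the centered Gaussian process on $L^2(\nu)$ with $EZ(\varphi)Z(\varphi')=\nu(\varphi\varphi')$, and let $B(t,v)=Z(I\{g(t)\ge1/v\})$. For a function $b$ on $T\times(0,\infty)$ write $b^g(t)=g(t)b(t,1/g(t))$, with value $0$ if $g(t)=0$, and

$$\Lambda b(x)=-\int\|xg\|\Big\{\|g\|\,\omega'(\|g\|)\,b^g(\tau_1(g))+\omega(\|g\|)\,b^g(\tau_x(g))\Big\}\nu(dg).\tag{2.2}$$

**THEOREM 2.1.** *Assume* (1.1) *and $(S_\alpha)$ with $0<\alpha\le2$.*

(i) *There is a constant $C=C(\alpha,d,M)$ such that, for $2\le k\le n$ and $1\le y\le k$,*

$$P\big\{\|\hat\ell_n-\ell\|_{\mathcal X}>A(n/k)+yr_k\big\}\le Cy^{-1/2}.\tag{2.3}$$

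(ii) *Assume also $\alpha>d/2$ and $(U)$. If $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to0$, then*

$$\sqrt k(\hat\ell_n-\ell)\xrightarrow{d}G\quad\text{in }l^\infty(\mathcal X),\qquad G(x)=Z(\varphi_x)+\Lambda B(x),\tag{2.4}$$

*where $G$ is a tight centered Gaussian process.*

The rate is optimal, even if the marginals are known and there is no bias.

**THEOREM 2.2.** *Let $0<\alpha\le2$. Put $r_k'=r_k$, except that $r'_k=k^{-1/2}$ if $\alpha=d/2$ and $d\ge2$. There are constants $M,c>0$, depending only on $\alpha$ and $d$, with the following property. For $2\le k\le cn$ there is a finite family $\mathcal P$ of laws of $\xi$ with common marginals, each in a domain of attraction and satisfying $(S_\alpha)$ with constant $M$ and $A(n/k)=0$, such that every estimator $\tilde\ell_n$ based on $\xi_1,\dots,\xi_n$ satisfies*

$$\max_{P\in\mathcal P}P\{\|\tilde\ell_n-\ell\|_{\mathcal X}\ge cr'_k\}\ge c.\tag{2.5}$$

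*This remains true if the supremum is restricted to continuous positive $x$ with $\|x\|=1$.*

The same transition occurs in the standard models. Let $X$ be a continuous centered Gaussian field on $\mathbb R^d$ with $X(0)=0$ and $E(X(s)-X(t))^2=|s-t|^{2H}$, $0<H\le1$. Put

$$W(t)=\exp\{X(t)-|t|^{2H}/2\},\qquad\ell(x)=E\|xW\|.\tag{2.6}$$

For $H<1$ the associated max-stable process is the fractional Brown–Resnick process [Kabluchko, Schlather and de Haan (2009)]. For $H=1$ it is Smith's Gaussian storm model.

By a *counting estimator* we mean one of the form

$$\ell_n^{\#}(x)=k^{-1}\#\{i\le n:x(t)z_i(t)\ge1\text{ for some }t\},$$

with arbitrary data-dependent functions $z_i\ge0$. Both estimators of de Haan and Lin (2003) are of this form on failure sets.

**THEOREM 2.3.** *Let $\xi$ be the max-stable process with standard Fréchet marginals given by* (2.6). *Put $\beta=H/d$ if $H<1$ and $\beta=2/d$ if $H=1$. Let $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to0$.*

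(i) *The process $\sqrt k(\hat\ell_n-\ell)$ converges weakly in $l^\infty(\mathcal X)$ if and only if $\beta>1/2$.*

(ii) *If $\beta\le1/2$, then $\log\|\hat\ell_n-\ell\|_{\mathcal X}/\log k\xrightarrow{P}-\beta$.*

(iii) *For each $\lambda>\beta$ there is a $c>0$ such that every counting estimator satisfies, for every sample,*

$$\|\ell_n^{\#}-\ell\|_{\mathcal X}\ge ck^{-\lambda/(1+\lambda)}.$$

For $\beta<1$ we have $\beta/(1+\beta)<\min(\beta,1/2)$, so counting loses a power of $k$. In the Brownian case $d=1$, $H=1/2$, counting estimators have error at least $k^{-1/3+o(1)}$, while $\hat\ell_n$ has error $k^{-1/2+o(1)}$. For Smith's model, (2.4) holds exactly when $d\le3$.

We turn to extrapolation. Let $\gamma\in C(T)$ be the extreme value index, $b_t=F_t^{\leftarrow}(1-k/n)$, and $a_t>0$ the corresponding scale. Put

$$\Pi_t(y)=\frac kn\Big(1+\gamma(t)\frac{y-b_t}{a_t}\Big)_+^{-1/\gamma(t)}.$$

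Define $\hat\Pi_t$ in the same way from estimators $\hat\gamma(t),\hat a_t,\hat b_t$, and let

$$\hat p_n(f)=\hat\ell_n(\hat x_f),\qquad\hat x_f(t)=\hat\Pi_t(f(t)).$$

Let $p_n$ be the smallest probability of interest. With $\gamma_*=\min\gamma$, put

$$c_n=\frac k{np_n},\qquad w(s)=s^{-\gamma_*}\int_1^sv^{\gamma_*-1}\log v\,dv,\qquad w_n=w(c_n).$$

As $c_n\to\infty$, $w_n$ is of order $\log c_n$, $\log^2c_n$ or $c_n^{-\gamma_*}$ according as $\gamma_*$ is positive, zero or negative. We assume

$$\sup_t\Big(|\hat\gamma(t)-\gamma(t)|+\Big|\frac{\hat a_t}{a_t}-1\Big|+\frac{|\hat b_t-b_t|}{a_t}\Big)=O_P(k^{-1/2}),\tag{2.7}$$

$$\sup_{t,\;y\ge b_t}\frac{|\Pi_t(y)-(1-F_t(y))|}{(1-F_t(y))\vee p_n}=O(w_nk^{-1/2}).\tag{2.8}$$

Einmahl and Lin (2006) give conditions for (2.7) on $[0,1]$, and (2.8) is a bias condition on the marginals. The error in (1.3) is

$$A^*(u):=\sup\{|\ell(x_f)/p(f)-1|:f\in C(T),\ 0<\|x_f\|\le1/u\}.$$

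**THEOREM 2.4.** *Assume* (1.1), *$(S_\alpha)$,* (2.7), (2.8) *and $\gamma_*>-1/2$. Let $k\to\infty$, $k/n\to0$, $c_n\to\infty$ and $w_n=o(\sqrt k)$. Then $A^*(n/k)\to0$, and there are random variables*

$$\varepsilon_n=O_P\big(r_k+w_nk^{-1/2}+A(n/k)+A^*(n/k)\big)=o_P(1)$$

*such that, simultaneously for all $f\in C(T)$ with $f(t)\ge b_t$ for all $t$,*

$$|\hat p_n(f)-p(f)|\le\varepsilon_n\,(p(f)\vee p_n).\tag{2.9}$$

**REMARK 2.5.** With probability tending to one, $\hat p_n(f)\le p_n$ forces $f(t)\ge b_t$ for all $t$. Indeed, $\hat p_n(f)\ge\hat\Pi_t(f(t))\hat\ell_n(I_{\{t\}})$, while $\hat\Pi_t(b_t)\sim k/n$ and $\hat\ell_n(I_{\{t\}})\to1$ uniformly in $t$. Hence, for any cost functional, a cheapest dike subject to $\hat p_n(f)\le p_n$ has true failure probability at most $p_n/(1-\varepsilon_n)$. It costs no more than any dike with $p(f)\le(1-\varepsilon_n)p_n$.

**REMARK 2.6.** For the laws constructed in Theorem 2.2, (1.3) is exact when $\|x_f\|\le k/n$. So no estimator of $p(f)$ has uniform relative error $o(r'_k)$ over the boundaries with $\|x_f\|=p_n$. If $\alpha<d/2$, $\gamma_*\ge0$ and $c_n$ grows polynomially in $k$, this term exceeds the marginal term $w_nk^{-1/2}$. In two dimensions it is the marginal term that dominates [Drees and de Haan (2015)].

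**REMARK 2.7.** Theorem 2.1(ii) yields simultaneous confidence bands. Let $m$ divide $n$ and $k$, with $m\to\infty$ and $k/m\to\infty$. Compute $\hat\ell^{(j)}$ from the $j$th block of $n/m$ observations, with $k/m$ in place of $k$. The variables $(k/m)^{1/2}\|\hat\ell^{(j)}-\ell\|_{\mathcal X}$ are i.i.d. and converge in law to $\|G\|_{\mathcal X}$. Replacing $\ell$ by $\hat\ell_n$ changes them by $O_P(m^{-1/2})$, uniformly in $j$. Their empirical distribution therefore estimates the law of $\|G\|_{\mathcal X}$ consistently.

## 3. Proofs.

The letters $C$ and $c$ denote positive constants that may change from line to line. Outer probabilities are understood where needed. Put $u=n/k$, $g_i=\zeta_i/u$ and

$$\bar\nu_n=\frac1k\sum_{i=1}^n\delta_{g_i},\qquad Z_n=\sqrt k(\bar\nu_n-\nu_u),\qquad B_n(t,v)=Z_n(I\{g(t)\ge1/v\}).$$

Limits are taken as $k\to\infty$ and $k/n\to0$. By (1.1) and Lindeberg's theorem, the joint finite-dimensional distributions of $Z_n(\varphi_x)$ and $B_n(t,v)$ converge to those of $Z(\varphi_x)$ and $B(t,v)$. Also, $\bar\nu_n\to\nu$ weakly on each $S_c$ in probability [de Haan and Lin (2003), Lemma 3.1]. For $x,x'\in\mathcal X$ and positive $g,g'$, the definition of $\varphi_x$ gives

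$$0\le\varphi_x\le2I_{\{\|g\|>1\}},\quad|\varphi_x-\varphi_{x'}|\le2\|x-x'\|,\quad|\varphi_x(g)-\varphi_x(g')|\le6\|\log g-\log g'\|.\tag{3.1}$$

The first two lemmas deal with known marginals.

**LEMMA 3.1.** *Let $\mathcal G_L=\{g>0:\log g\in\mathcal H(\alpha,L)\}$ with $L\ge1$. For $0<\varepsilon\le2$, the class $\{\varphi_x:x\in\mathcal X\}$ can be covered by $\exp\{C(L/\varepsilon)^{d/\alpha}\}$ balls of radius $\varepsilon$ in the supremum norm on $\mathcal G_L$.*

**PROOF.** The function $\varphi_x$ is homogeneous in $x$, and $\|x\|$ can be discretized with $C/\varepsilon$ points. So we may assume $\|x\|=1$. Define

$$h(t)=\sup\{\log g(t)-\log\|xg\|:g\in\mathcal G_L\}.$$

Taking $g\equiv1$ gives $h\ge0$. Since $x(t)g(t)\le\|xg\|$, we have $x\le e^{-h}$. In particular, $h$ vanishes where $x=1$. Hence $h$ is finite, $h\in\mathcal H(\alpha,L)$ and $\min h=0$. By definition $e^{-h}g\le\|xg\|$ for $g\in\mathcal G_L$. Therefore

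$$\varphi_x=\varphi_{e^{-h}}\quad\text{on }\mathcal G_L.$$

By (3.1) and scaling, it suffices to cover $\{h\in\mathcal H(\alpha,1):\min h=0\}$ by $\exp(Cr^{-d})$ balls of radius $Cr^\alpha$, for $0<r\le1$.

Such an $h$ is the supremum of a family of functions $f$ with $|f|_\alpha\le1$ and $\|f\|\le C$. Extend each $f$ to $\mathbb R^d$ with comparable norms and convolve it with a smooth symmetric kernel of width $r$. This changes $f$ by at most $Cr^\alpha$, and the first and second derivatives of the result are bounded by $Cr^{\alpha-2}$.

The supremum $h_r$ of the smoothed functions is within $Cr^\alpha$ of $h$. Moreover, $r^{2-\alpha}h_r(t)+C|t|^2$ is convex, with supremum norm and Lipschitz constant bounded by a constant. By Bronshtein (1976), such convex functions can be covered by $\exp(C\eta^{-d/2})$ uniform balls of radius $\eta$. Take $\eta=r^2$. □

**LEMMA 3.2.** *Under $(S_\alpha)$, $E\sup_x|Z_n(\varphi_x)|\le C\sqrt k\,r_k$. If $\alpha>d/2$, the processes $x\mapsto Z_n(\varphi_x)$ are asymptotically tight in $l^\infty(\mathcal X)$.*

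**PROOF.** Write $Z_n=\sum_{m\ge0}Z_n^m$, where $Z_n^m$ is the centered contribution of the observations with $2^m\le L_i<2^{m+1}$. Let $N_m$ be the number of these observations with $\|g_i\|>1$. Then $EN_m\le Mk8^{-m}$.

Symmetrize and condition on the data. The resulting Rademacher sum is sub-Gaussian with respect to $\sqrt{N_m}$ times the supremum distance on $\mathcal G_{2^{m+1}}$. Apply Lemma 3.1 and chain down to the radius $\delta=2^mk^{-\alpha/d}$. The expected supremum of the sum is then at most

$$C\Big\{N_m\delta+\sqrt{N_m}\Big(1+\int_{\delta\wedge2}^2(2^m/\varepsilon)^{d/(2\alpha)}d\varepsilon\Big)\Big\}\le C2^m\big\{N_mk^{-\alpha/d}+\sqrt{N_mk}\,r_k\big\}.$$

Since $k^{-\alpha/d}\le Cr_k$, this gives

$$E\sup_x|Z_n^m(\varphi_x)|\le C2^{-m/2}\sqrt k\,r_k.\tag{3.2}$$

Summing over $m$ proves the first statement.

If $\alpha>d/2$, then (3.2) shows that $\sum_{m>m_0}Z_n^m$ is small for large $m_0$, uniformly in $n$. Give $\mathcal X$ the totally bounded semimetric induced by the supremum norm on $\mathcal G_{2^{m_0+1}}$. The same chaining bounds the expected modulus of continuity of $\sum_{m\le m_0}Z_n^m$ at distance $\eta$ by $C(m_0)\int_0^\eta\varepsilon^{-d/(2\alpha)}d\varepsilon$. This tends to zero with $\eta$, which proves tightness. □

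The next three lemmas account for the use of ranks. Put $q(v)=v^{1/4}\vee v^{3/4}$ and $\|b\|_q=\sup_{t,v}|b(t,v)|/q(v)$. Let $\mathcal C$ be the space of continuous functions with compact support in $T\times(0,\infty)$.

**LEMMA 3.3.** *Under $(S_\alpha)$, $E\|B_n\|_q\le C$. Moreover, $B_n\xrightarrow{d}B$ with respect to $\|\cdot\|_q$, and $B$ lies a.s. in the closure of $\mathcal C$.*

**PROOF.** Fix $v_0\le u$ and put $s=u/v_0$. The events $\{\zeta(t)\ge s/y\}$, with $t\in T$ and $0\le y\le1$, have the envelope $\{\|\zeta\|\ge s\}$. Its probability lies between $1/s$ and $M/s$.

Let $0<\varepsilon<1$, $|t-t_0|^{\alpha\wedge1}\le\varepsilon^2$ and $y_0\le y\le y_0+\varepsilon$. On $\{L\le1/\varepsilon\}$ we have $|\log\zeta(t)-\log\zeta(t_0)|\le\varepsilon$. With $D=\{L>1/\varepsilon,\ \|\zeta\|\ge s\}$, it follows that

$$\{\zeta(t_0)\ge se^{\varepsilon}/y_0\}\setminus D\subset\{\zeta(t)\ge s/y\}\subset\{\zeta(t_0)\ge se^{-\varepsilon}/(y_0+\varepsilon)\}\cup D.$$

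Since $\zeta(t_0)$ is standard Pareto and $P(D)\le M\varepsilon^3/s$, the two outer events differ in probability by at most $C\varepsilon/s$. So the $L^2$ bracketing numbers, relative to the envelope, are bounded by a polynomial that does not depend on $s$. The bracketing maximal inequality [van der Vaart and Wellner (1996), Theorem 2.14.2] gives

$$E\sup_{t\in T,\;v\le v_0}|B_n(t,v)|\le C\sqrt{v_0}.\tag{3.3}$$

This also holds for $v_0>u$, because $B_n(t,v)=0$ for $v\ge u$.

The same brackets and the bracketing central limit theorem for classes changing with $n$ (ibid., Theorem 2.11.23) give convergence on each $T\times[0,v_0]$ to a process with continuous paths. Summing (3.3) over dyadic $v_0$ yields $E\|B_n\|_q\le C$ and

$$E\sup_{t\in T,\;v\notin[\delta,1/\delta]}|B_n(t,v)|/q(v)\le C\delta^{1/4}.$$

The remaining assertions follow. □

**LEMMA 3.4.** *Assume $(S_\alpha)$ and put $\psi(g)=\|g\|^{3/4}I\{\|g\|\ge1/3\}$. Then $E\bar\nu_n\psi\le C$, and on the event $\|B_n\|_q\le\sqrt k/4$,*

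$$\sup_{x\in\mathcal X}|\hat\ell_n(x)-\bar\nu_n\varphi_x|\le Ck^{-1/2}\|B_n\|_q\,\bar\nu_n\psi.$$

**PROOF.** The first statement follows from $\nu_u\{\|g\|\ge y\}\le M/y$ for $y>0$.

The rank $R_i(t)$ lies between $\#\{j:g_j(t)>g_i(t)\}$ and $\#\{j:g_j(t)\ge g_i(t)\}$. Hence, with $v=1/g_i(t)$,

$$\sqrt k\{1/\hat g_i(t)-v\}\quad\text{lies between }B_n(t,v-)\text{ and }B_n(t,v).\tag{3.4}$$

It remains to show that, for bounded positive $g,g'$ and $\varepsilon\le1/4$,

$$|1/g'-1/g|\le\varepsilon q(1/g)\ \Longrightarrow\ |\varphi_x(g')-\varphi_x(g)|\le C\varepsilon\|g\|^{3/4}I\{\|g\|\ge1/2\}.\tag{3.5}$$

If $\|g\|<1/2$, then $1/g'\ge3/(4g)>1$, so both values of $\varphi_x$ vanish. Otherwise $|g/g'-1|\le\eta:=2\varepsilon\|g\|^{3/4}$. Use the first bound in (3.1) if $\eta\ge1/2$, and the last one if $\eta<1/2$. □

**LEMMA 3.5.** *Under $(S_\alpha)$ and $(U)$, the map $\Lambda$ is linear and bounded from the Borel functions with norm $\|\cdot\|_q$ to $l^\infty(\mathcal X)$, and*

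$$\sup_{x\in\mathcal X}\big|\sqrt k\{\hat\ell_n(x)-\bar\nu_n\varphi_x\}-\Lambda B_n(x)\big|\xrightarrow{P}0.$$

**PROOF.** The integrand in (2.2) is bounded by $C\|b\|_q\psi(g)$, so $\Lambda$ is bounded.

Fix $b\in\mathcal C$. The map $g\mapsto b^g$ is bounded and continuous into $C(T)$. Put

$$g^{(n)}=g\exp(-b^g/\sqrt k),\qquad D_{n,x}(g)=\sqrt k\{\varphi_x(g^{(n)})-\varphi_x(g)\}.$$

These functions are uniformly bounded, and for large $n$ they vanish off $S_{1/2}$. We claim that

$$\sup_{x\in\mathcal X}|\bar\nu_nD_{n,x}-\Lambda b(x)|\xrightarrow{P}0.\tag{3.6}$$

By passing to subsequences we may assume that $\bar\nu_n\to\nu$ on $S_{1/2}$ a.s. Fix such an outcome and any sequence $x_n\in\mathcal X$. Along a further subsequence, $x_n$ hypo-converges to some $x\in\mathcal X$ [Rockafellar and Wets (1998), Theorem 7.6]. This means that $\limsup x_n(t_n)\le x(t)$ whenever $t_n\to t$, and that $x_n(t_n)\to x(t)$ for some such sequence. Consequently, if $h_n\to g$ uniformly, then $\|x_nh_n\|\to\|xg\|$, and limit points of maximizers of $x_nh_n$ maximize $xg$.

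Let $t_n$ and $t_n'$ maximize $x_nh_n$ and $x_nh_n^{(n)}$. Then

$$\|x_nh_n\|e^{-b^{h_n}(t_n)/\sqrt k}\le\|x_nh_n^{(n)}\|\le\|x_nh_n\|e^{-b^{h_n}(t'_n)/\sqrt k}.$$

By $(U)$, for $\nu$-almost every $g$ and every sequence $h_n\to g$,

$$\sqrt k\big(\|x_nh_n^{(n)}\|-\|x_nh_n\|\big)\to-\|xg\|\,b^g(\tau_x(g)),$$

where the limit is zero if $\|xg\|=0$. The same holds with $x_n=x=1$. Since $\nu\{\|g\|=1\}=0$, the product rule shows that $D_{n,x_n}(h_n)$ converges to the integrand of (2.2), including its sign.

The extended continuous mapping theorem now gives $\bar\nu_nD_{n,x_n}\to\Lambda b(x)$. Convergence of the maximizers and dominated convergence give $\Lambda b(x_n)\to\Lambda b(x)$. Since $x_n$ was arbitrary, (3.6) follows.

Now let $\eta>0$. By Lemma 3.3 there is a finite subset of $\mathcal C$ which, with probability at least $1-\eta$ for large $n$, contains a $b$ with $\|B_n-b\|_q<\eta$. For this $b$,

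$$1/g_i^{(n)}(t)=1/g_i(t)+k^{-1/2}b(t,1/g_i(t))+O(k^{-1})\,q(1/g_i(t)),$$

uniformly in $i$ and $t$. With (3.4) this gives $|1/\hat g_i-1/g_i^{(n)}|\le3\eta k^{-1/2}q(1/g_i^{(n)})$ for large $n$. By (3.5),

$$\sup_x\big|\sqrt k\{\hat\ell_n(x)-\bar\nu_n\varphi_x\}-\bar\nu_nD_{n,x}\big|\le C\eta\,\bar\nu_n\psi.$$

Also $\|\Lambda B_n-\Lambda b\|_{\mathcal X}\le C\eta$. Apply (3.6) to each of the finitely many $b$ and let $\eta\to0$. □

The last two lemmas concern the models (2.6).

**LEMMA 3.6.** *The process of Theorem 2.3 satisfies $(U)$, and $(S_\alpha)$ for every $\alpha<\beta d$.*

**PROOF.** For $(U)$ we use a standard convexity argument [cf. Kim and Pollard (1990)]. Let $x\not\equiv0$ and let $\Sigma$ be the covariance function of $X$. For fixed $s\ne0$, write $X=N\Sigma(\cdot,s)+X'$, with $N$ normal and independent of $X'$. The maximum of $\log x+\log W$ is convex in $N$, so it is a.s. differentiable in $N$. This forces $\Sigma(t,s)$ to have the same value at all maximizers $t$. Letting $s$ run through a countable dense set, we find that a.s. any two maximizers satisfy $\Sigma(t,\cdot)=\Sigma(t',\cdot)$. Hence $t=t'$.

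For $(S_\alpha)$, write $\xi=\max_jh_j$, where the $h_j$ form a Poisson process with mean measure $\nu$. Only the finitely many $h_j$ with $\|h_j\|\ge\min\xi$ matter. We have $\log\zeta=\max_j\Phi(\log h_j)$, where

$$\Phi(z)=-\log\{1-\exp(-e^{-z})\}$$

is increasing with bounded first and second derivatives. So we can choose $L$ with

$$L^3\le C\sum_j\kappa(h_j)I\{\|h_j\|\ge\min\xi\},\qquad\kappa(g)=(1+|\log g|_\alpha)^6.$$

By Fernique's theorem $E[\kappa(W)\|W\|]<\infty$, and therefore $\int\kappa(g)I\{\|g\|\ge y\}\,d\nu=C/y$. Further, $\min\xi\ge\max_j\min h_j$, which is a Fréchet variable, so $E(1/\min\xi)<\infty$. The Mecke formula now gives $EL^3<\infty$ and

$$E[L^3I\{\|\xi\|\ge y\}]\le\frac Cy+C\int\kappa(g)\,P\{\min\xi\le\|g\|,\ \|\xi\|\ge y\}\,\nu(dg).$$

The first event in the integral is decreasing in the Poisson process and the second is increasing. By the Harris inequality, the probability is at most $P\{\min\xi\le\|g\|\}\,\theta/y$. [See Last and Penrose (2018) for both tools.] So the right-hand side is at most $C/y$. Finally, $\|\zeta\|\ge u$ means $\|\xi\|\ge y$ with $1/y=-\log(1-1/u)$, which is at most $2/u$ for $u\ge2$. □

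For a finite set $Q\subset T$, let $x_{Q,\delta}\in\mathcal X$ equal $1$ on $Q$ and $e^{-\delta}$ elsewhere.

**LEMMA 3.7.** *In the model* (2.6), *let $\lambda>\beta$ or $\lambda=\beta=1/2$. There is a $c>0$ such that, for $0<\delta\le1$ and $\#Q\le c\delta^{-1/\lambda}$,*

$$\ell(1)-\ell(x_{Q,\delta})\ge c\delta.$$

**PROOF.** It suffices to find an event $D$ of positive probability such that

$$E\big[\|W\|;\,D,\ W(t)\ge e^{-\delta}\|W\|\big]\le C\delta^{1/\lambda}\qquad\text{for all }t\in T.\tag{3.7}$$

Indeed, we then have $\ell(1)-\ell(x_{Q,\delta})\ge(1-e^{-\delta})\{E[\|W\|;D]-C\delta^{1/\lambda}\#Q\}$.

If $H=1$, then $X(t)=\langle N,t\rangle$ with $N$ standard normal in $\mathbb R^d$. On $D=\{N\in T\}$, $\|W\|$ is bounded and $W(t)/\|W\|=\exp(-|t-N|^2/2)$. So (3.7) holds with exponent $d/2=1/\beta$.

Let $H<1$. By the spectral representation of $X$, the Cameron–Martin space contains $h-h(0)$ for every smooth $h$ with compact support. Hence the event $D$ that $W<\|W\|/e$ outside $[1/4,3/4]^d$ has positive probability. The left-hand side of (3.7) vanishes for $t$ outside this cube.

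Under the measure $W(t)\,dP$, the process $\log W(t+\cdot)-\log W(t)$ has the law of $\log W$ under $P$. So for $t$ in the cube the left-hand side of (3.7) is at most $e\pi(\delta)$, where

$$\pi(\delta)=P\{\log W(s)\le\delta\text{ for }|s|_\infty\le1/4\}.$$

If $d=1$ and $H=1/2$, the two sides of the origin are independent Brownian motions with drift. Their maxima have bounded densities, so $\pi(\delta)\le C\delta^2$. This settles the case $\lambda=\beta=1/2$.

In general, put $\pi_0(r)=P\{\log W(s)<0\text{ for }r\le|s|_\infty\le1/4\}$. For each point $t$ of the grid $r\mathbb Z^d\cap[0,1/4]^d$, the same change of measure gives

$$\pi_0(r)\le E[W(t);\ t\text{ is the strict maximizer of }W\text{ on the grid}].$$

These events are disjoint, so summing over the grid gives $\pi_0(r)\le\theta(4r)^d$.

Take a smooth $h$ with $h(0)=0$ and $h=-2$ for $|s|_\infty\ge1$. Let $r=\delta^{1/H}$. By self-similarity, the Cameron–Martin norm of $\delta h(\cdot/r)$ does not depend on $\delta$. Adding this function to $\log W$ maps the event defining $\pi(\delta)$ into the event defining $\pi_0(r)$. The Cameron–Martin formula and Hölder's inequality give, for each $\varepsilon\in(0,1)$,

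$$\pi(\delta)\le C_\varepsilon\pi_0(r)^{1-\varepsilon}\le C_\varepsilon\delta^{(1-\varepsilon)d/H}.$$

This proves (3.7) for $\lambda>\beta$. □

**PROOF OF THEOREM 2.1.** We have

$$\hat\ell_n(x)-\ell(x)=\{\hat\ell_n(x)-\bar\nu_n\varphi_x\}+k^{-1/2}Z_n(\varphi_x)+\{\nu_u\varphi_x-\ell(x)\}.$$

The last term is bounded by $A(u)$. By Lemma 3.2, the supremum of the middle term exceeds $yr_k/2$ with probability at most $C/y$.

For a small constant $c$, Lemmas 3.3 and 3.4 show that $\|B_n\|_q$ and $\bar\nu_n\psi$ are both at most $c\sqrt y$, except with probability $Cy^{-1/2}$. Since $y\le k$, Lemma 3.4 then bounds the first term by $yr_k/2$. This proves (i).

For (ii), Lemmas 3.2 and 3.3 and the convergence of the finite-dimensional distributions give joint weak convergence of $(Z_n(\varphi_\cdot),B_n)$ to a tight Gaussian limit. Now apply Lemma 3.5. □

**PROOF OF THEOREM 2.2.** We construct laws that differ only in the dependence between the two halves of $T$.

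*The laws.* Let $K(t,v)$, for $t\in T$ and $v\in[0,1]$, satisfy $0\le K\le1$ and $|K(\cdot,v)|_\alpha\le C$, and vanish when the first coordinate $t_1$ is at least $1/2$. It will be specified below. Let $K_0$ be smooth with $0\le K_0\le2$, with $K_0=0$ for $t_1\le1/2$, and with $K_0(t^*)=2$ at $t^*=(1,\dots,1)$.

Let $U$ be uniform on $[0,1]$. Let $\Gamma$ be independent of $U$, with a smooth survival function $S$ that equals $1$ on $(-\infty,0]$ and $e^{-s}$ on $[1,\infty)$. Given a function $\phi$ on $[0,1]$ with $\int\phi=0$ and $|\phi|\le1/2$, let $J\in\{0,1\}$ satisfy

$$P\{J=0\mid\Gamma,U\}=\tfrac12\big(1+\phi(U)I\{\Gamma>\log u-C_0\}\big),$$

with $C_0$ chosen below. Put

$$V=\exp\{K(\cdot,U)+JK_0\},\qquad\xi=e^\Gamma V.$$

Each $\xi(t)$ is a function of $(\Gamma,U)$ or of $(\Gamma,J)$, and the laws of these pairs do not depend on $\phi$. So the marginals do not depend on $\phi$, and

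$$\log\zeta(t)=-\log E'S\big(\Gamma+\log V(t)-\log V'(t)\big),$$

where $E'$ integrates over an independent copy $V'$ of $V$ with $\phi=0$.

The derivatives of $\log S$ are bounded, so $|\log\zeta|_\alpha\le C$. Since $0\le\log V\le2$, we also have $|\log\zeta-\Gamma|<C_0$ for a constant $C_0$ depending only on $S$. Thus $(S_\alpha)$ holds with a fixed $M$.

If $\Gamma\ge3$, then $\zeta=e^\Gamma V/m$, where $m(t)=EV(t)$. Assume $\log u\ge C_0+3$, which is the condition $k\le cn$. Then $\|\zeta\|\ge u$ implies $\Gamma>\log u-C_0\ge3$. Hence $\nu_s=\nu$ on $S_1$ for all $s\ge u$, with

$$\ell_\phi(x)=E\big[\|xV/m\|\,\big|\,\Gamma>\log u-C_0\big].$$

In particular $A(u)=0$. Since $1-F_t(y)=m(t)/y$ for large $y$, the law is in a domain of attraction with $\gamma\equiv1$.

*Reduction to testing.* Call a function $Y:[0,1]\to[e^{-1},e]$ *attainable* if

$$Y(v)=\max_ty(t)e^{K(t,v)}$$

for some upper semicontinuous $y$ with $0\le y\le2$ that vanishes outside $[0,1/4]^d$. For such a $y$, the function $x=m\,(y+e^{-1}I_{\{t^*\}})/(2e^2)$ belongs to $\mathcal X$. The quantity $2e^2\|xV/m\|$ equals $Y(U)$ if $J=0$, and $e$ if $J=1$. Therefore

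$$\ell_\phi(x)-\ell_{\phi'}(x)=\frac1{4e^2}\int_0^1Y(\phi-\phi').\tag{3.8}$$

Take finitely many orthogonal functions $\psi_a$ with integral zero, and positive numbers $\kappa_a$ and $\mu_a$. Suppose that $k\kappa_a^2\int\psi_a^2\le1$ for all $a$, and that for every choice of signs $\sigma_a=\pm1$,

$$\phi_\sigma:=\sum_a\sigma_a\kappa_a\psi_a\ \text{ satisfies }|\phi_\sigma|\le\tfrac12,\qquad\text{const}+\sum_a\sigma_a\mu_a\psi_a\ \text{ is attainable.}$$

By (3.8),

$$\|\ell_{\phi_\sigma}-\ell_{\phi_{\sigma'}}\|_{\mathcal X}\ge c\Delta(\sigma,\sigma'),\qquad\Delta(\sigma,\sigma'):=\sum_{a:\sigma_a\ne\sigma'_a}\mu_a\kappa_a\int\psi_a^2.\tag{3.9}$$

By homogeneity and monotone approximation, the norm in (3.9) is unchanged if $x$ is restricted to continuous positive functions with $\|x\|=1$.

If $\sigma$ and $\sigma'$ differ only at $a$, the Kullback–Leibler divergence between the laws of the sample is at most $C(n/u)\kappa_a^2\int\psi_a^2\le C$. Let $\bar\Delta$ be the maximum of $\Delta$, and let $\hat\sigma$ minimize $\|\tilde\ell_n-\ell_{\phi_\sigma}\|_{\mathcal X}$. Assouad's argument [Tsybakov (2009), Section 2.7] gives $\max_\sigma E_\sigma\Delta(\hat\sigma,\sigma)\ge c\bar\Delta$. Since $\Delta\le\bar\Delta$, the triangle inequality and (3.9) give

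$$\max_\sigma P_\sigma\{\|\tilde\ell_n-\ell_{\phi_\sigma}\|_{\mathcal X}\ge c\bar\Delta\}\ge c.$$

It remains to make $\bar\Delta$ of order $r'_k$.

*One scale.* Let $1\le N\le k$. Choose $2N$ disjoint balls in $[0,1/4]^d$, with centers $s_j$ and radius $r=cN^{-1/d}$. Split $[0,1]$ into $2N$ equal intervals $D_j$. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le\chi(0)=1$. Put

$$K(t,v)=r^\alpha\chi((t-s_j)/r)\ \text{ for }v\in D_j,\qquad\psi_a=I_{D_{2a-1}}-I_{D_{2a}},\quad a\le N.$$

Let $y$ be the indicator of a set containing exactly one of $s_{2a-1},s_{2a}$ for each $a$. This shows that the requirements hold with $\mu_a=(e^{r^\alpha}-1)/2$ and $\kappa_a=(N/k)^{1/2}/2$. Then $\bar\Delta\ge cN^{-\alpha/d}(N/k)^{1/2}$. The choices $N=1$ and $N=k$ give the orders $k^{-1/2}$ and $k^{-\alpha/d}$.

*The case $d=1$, $\alpha=1/2$.* By the previous step we may assume that $k$ is large. Put

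$$K(t,v)=\big(\tfrac12-|t-v/4|^{1/2}\big)_+.$$

Suppose $Y:[0,1]\to[1/2,3/2]$ satisfies $|\log Y(v)-\log Y(v')|\le|v-v'|^{1/2}/2$. Then $Y$ is attainable, with $y(t)=e^{-1/2}Y(4t)$ on $[0,1/4]$.

Let $\Psi$ be a compactly supported, continuously differentiable orthonormal wavelet. Use the functions $\psi_{jl}(v)=\Psi(2^jv-l)$ that have support in $[0,1]$ and $2^j\le k$. For $j\ge j_0$ there are at least $2^{j-1}$ of them at level $j$, and $\int\psi_{jl}^2=2^{-j}$. Take $\kappa_{jl}=c(2^j/k)^{1/2}$ and $\mu_{jl}=c2^{-j/2}$.

The supports at each level have bounded overlap, and $\sum_j2^{-j/2}\min(1,2^j\delta)\le C\sqrt\delta$. So the requirements hold for small $c$. Each level $j\ge j_0$ contributes at least a constant times $k^{-1/2}$ to $\bar\Delta$. Hence $\bar\Delta\ge ck^{-1/2}\log k$. □

**PROOF OF THEOREM 2.3.** By Lemma 3.6 and Theorem 2.1, weak convergence holds if $\beta>1/2$. They also show that $\|\hat\ell_n-\ell\|_{\mathcal X}=O_P(k^{-\beta+\varepsilon})$ for all $\varepsilon>0$ if $\beta\le1/2$.

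For the converse, let $Q$ contain one maximizer of $\hat g_i$ for each $i$ with $\|\hat g_i\|>1$. Then $\hat\ell_n(x_{Q,\delta})=\hat\ell_n(1)$ for every $\delta$. By (3.4) and Lemma 3.3, with probability tending to one all these $i$ have $\|g_i\|\ge1/2$, and $\#Q\le3\theta k$. Apply Lemma 3.7 with $\delta$ a small multiple of $k^{-\lambda}$. With probability tending to one,

$$(\hat\ell_n-\ell)(x_{Q,\delta})-(\hat\ell_n-\ell)(1)\ge ck^{-\lambda}.\tag{3.10}$$

This proves (ii), and it excludes weak convergence for $\beta<1/2$.

If $\beta=1/2$, then (3.10) holds with $\lambda=1/2$, and $\|x_{Q,\delta}-1\|\to0$. The paths of $\sqrt k(\hat\ell_n-\ell)$ lie in the closed subspace of $l^\infty(\mathcal X)$ formed by the $\|\cdot\|$-continuous functions. A weak limit would lie there too. By (3.10), for every $\varepsilon>0$ it would also lie a.s. in the closed set

$$\Big\{z:\sup_{\|x-1\|\le\varepsilon}|z(x)-z(1)|\ge c\Big\}.$$

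This contradiction completes the proof of (i).

For (iii), put $\Delta=\|\ell_n^{\#}-\ell\|_{\mathcal X}$ and $\delta=c_1k^{-\lambda/(1+\lambda)}$. We may assume $\Delta\le\delta$. Then at most $k(\theta+2)\delta$ indices $i$ are counted in $\ell_n^{\#}(1)$ but not in $\ell_n^{\#}(e^{-\delta})$. For each of them choose a point $t$ with $z_i(t)\ge1$, and let $Q$ be the set of these points. Then $\ell_n^{\#}(x_{Q,\delta})=\ell_n^{\#}(1)$. For small $c_1$ we have $\#Q\le c\delta^{-1/\lambda}$, so Lemma 3.7 gives $2\Delta\ge c\delta$. □

**PROOF OF THEOREM 2.4.** The function $x_f$ is continuous. With $s=1/\|x_f\|$ and $x=sx_f$,

$$\nu_s\{\|xg\|>1\}\le sp(f)\le\nu_s\{\|xg\|\ge1\}.$$

Approximate these indicators from below and above by Lipschitz functions of $\|xg\|$. Convergence in (1.1) is uniform over bounded Lipschitz functions, and $\nu\{\|xg\|\ge y\}=\ell(x)/y$ with $1\le\ell(x)\le\theta$. Hence $A^*(u)\to0$.

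Let $e_n$ be the left-hand side of (2.8) with $\hat\Pi_t$ in place of $\Pi_t$. If $f(t)\ge b_t$ for all $t$, then $\|x_f\|\le k/n$. Since $\|x_f\|\le p(f)$, we get $\|\hat x_f-x_f\|\le e_n(p(f)\vee p_n)$. As $\hat\ell_n$ is monotone and sublinear, (2.9) holds with

$$\varepsilon_n=\hat\ell_n(1)\,e_n+\|\hat\ell_n-\ell\|_{\mathcal X}+A^*(n/k).$$

By Theorem 2.1(i), it remains to show that $e_n=O_P(w_nk^{-1/2})$.

Let $\varepsilon$ be the left-hand side of (2.7). Then $\varepsilon w_n\to0$ and $c_n^\varepsilon\to1$ in probability. Fix $t$ and $y\ge b_t$. Move the three parameters linearly from their true values ($\vartheta=0$) to their estimates ($\vartheta=1$), and let $V(\vartheta)$ be the corresponding value of $(n/k)\Pi_t(y)$. For small $\varepsilon$ we have $V\le2$.

Where $V>0$, put $s=1/V$. With the current parameter values, $(y-b)/a=\int_1^sv^{\gamma-1}dv$. Differentiating this identity and using $\gamma\ge\gamma_*-\varepsilon$, we obtain

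$$|V'(\vartheta)|\le2\varepsilon s^{-1-\gamma}\Big(1+\Big|\int_1^sv^{\gamma-1}(1+|\log v|)\,dv\Big|\Big)\le C\varepsilon s^{\varepsilon-1}\{1+w(s\vee1)\}.$$

The function $w$ is increasing, and it is regularly varying with index less than $1/2$. So the right-hand side is at most $C\varepsilon w_n(V\vee c_n^{-1})$. Since $V$ is continuous, Gronwall's inequality gives

$$|\hat\Pi_t(y)-\Pi_t(y)|\le(e^{C\varepsilon w_n}-1)(\Pi_t(y)\vee p_n),$$

uniformly in $t$ and $y\ge b_t$. Together with (2.7) and (2.8), this gives $e_n=O_P(w_nk^{-1/2})$. □
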